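# Sharp Limits on the Region of Attraction of Undamped Nonlinear Oscillators under Order-Preserving Delay Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The region of attraction guaranteed by nonlinear predictor feedback shrinks as the delay uncertainty grows. We show that for undamped hardening oscillators no controller avoids this loss, and we compute it. The delay perturbation is unknown, lies in $[0,h]$ and preserves the order of the commands. Its rate is otherwise unrestricted, and the actuator is initially empty. For finitely many Duffing modes coupled only through a common input, the largest region of attraction over all causal controllers is, up to its boundary, the set where every mode has free period greater than $2h$, provided this set contains the origin. This region is independent of the nominal delay, is attained with arbitrarily small inputs, and is not enlarged by unbounded ones. For other symmetric hardening springs the critical period lies between $h$ and $2h$. For a coupled chain of Duffing springs, forced at the mass next to its fixed end, the recoverable energy has exact order $h^{-4}$ as $h\to0$. The positive results come from a predictor-based design for plants with nonincreasing energy, which also allows unbounded state-dependent perturbations. It globally stabilizes a networked DC motor.

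## 1 Introduction

A command sent over a network reaches the actuator after a delay that is only partly known. The known part can be compensated by prediction. The unknown part changes with the traffic and may depend on the state of the plant. For a nonlinear plant, a designer needs to know from which states recovery remains possible under a given amount of this uncertainty.

Predictor feedback globally compensates known constant delays for forward complete, globally stabilizable plants [3], and locally compensates known state-dependent delays [2]. Bekiaris-Liberis and Krstic [1] proved that the constant-delay design retains local asymptotic stability under unknown time- and state-dependent perturbations whose magnitude and rate are small near the origin. They observed in their proofs a trade-off between the region of attraction and the size of the perturbation. This leaves open whether the trade-off belongs to the analysis, to the controller or to the plant.

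For linear plants, the restriction on the rate was removed in [4]; see also [5]. Long known delays are treated by low gain in [6]. Large delays are treated for feedforward plants in [7], and large unknown delays for linear plants of integrator type in [8], [9]. Sufficient bounds on delays and transmission intervals for nonlinear networked systems are given in [10]. The fundamental limits on delay uncertainty in [11], [12] concern linear plants and linear time-invariant controllers, and for constant delays they disappear under time-varying control [13]. To our knowledge, the largest region of attraction over all controllers has not been determined for a nonlinear plant with uncertain delay.

We first consider plants whose energy does not increase under zero input (Section 2). We stabilize an entire sublevel set of the energy under a condition on the undamped free motions. The nominal delay is arbitrary, and the bound on the perturbation need not be small and may grow with the state. Unlike [1], this result does not cover open-loop unstable plants, and it uses a different controller.

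We then prove matching impossibility results for undamped oscillators under order-preserving perturbations (Section 3). We obtain the exact region, up to its boundary, for Duffing modes with a common input. We also obtain the threshold for a general single oscillator with small inputs and a state-dependent bound, and the exact order of the recoverable energy for coupled chains. These results allow the delay to decrease arbitrarily fast. Two examples follow (Section 4).

Several ingredients are classical. The design combines Jurdjevic–Quinn damping [14], act-and-wait control [15], and the passage from open-loop controls to sampled feedback, in the spirit of [16]. The obstructions are nonlinear counterparts of pathological sampling [17], with sampling written as a delay as in [18]. The main difficulty is that large inputs change the period and the shape of a nonlinear oscillation. For the Duffing oscillator we overcome it with a monotone quantity built from Legendre's reduction of elliptic integrals [19, §22.7].

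*Notation:* $|\cdot|$ is the Euclidean norm, gradients are row vectors, and inequalities between vectors hold componentwise. The class $\mathcal{KL}$ has its usual meaning.

## 2 Stabilization under time- and state-dependent delay perturbations for plants with nonincreasing energy

We consider the plant
$$\dot X(t)=f\big(X(t),U(\phi(t))\big),\qquad \phi(t)=t-\hat D-\delta(t,X(t)),\tag{1}$$
where $f\in C^1(\mathbb R^n\times\mathbb R;\mathbb R^n)$, $f(0,0)=0$ and $\hat D>0$. The actuator is initially empty, that is, $U(s)=0$ for $s<0$.

**Assumption 1.** There is a positive definite, radially unbounded $H\in C^1(\mathbb R^n)$ with $\nabla H(X)f(X,0)\le0$ for all $X$.

The designer knows $f$, $\hat D$ and a continuous nondecreasing function $h$ such that
$$0\le\delta(t,X)\le h(H(X)).\tag{2}$$
A two-sided bound $|\delta|\le\varepsilon<\hat D$ corresponds to $h=2\varepsilon$ with nominal delay $\hat D-\varepsilon$. Only the signal $t\mapsto\delta(t,X(t))$ enters the proofs. We assume it is measurable, and our estimates hold for every solution along which it satisfies the stated conditions.

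The perturbation is *order-preserving* if $\phi$ is nondecreasing. For differentiable $\delta$ this reads $\delta_t+\nabla\delta\,f\le1$, which is the non-strict form of the feasibility condition in [1], [2].

A *controller* is any rule that determines $U(t)$ from $X$ on $[0,t]$ and produces a Borel, locally bounded input. The plant is *stabilizable on* $\Omega$, under a class of perturbations, if for every $\hat D>0$ and $M>0$ there is a controller with $|U|\le M$ and the following property. For each compact $S\subset\Omega$ there is $\beta\in\mathcal{KL}$ such that
$$|X(t)|+|U(t)|\le\beta(|X(0)|,t),\qquad t\ge0,\tag{3}$$
for all $X(0)\in S$ and all perturbations in the class.

Let $\xi(t;x)$ be the solution with zero input that starts at $x$. When the actuator is empty, $\xi(\hat D;x)$ is the usual predictor state. We call this free motion *undamped* if $H(\xi(t;x))$ is constant for $t\ge0$. Define
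$$Y(t;x)=\int_0^t\nabla H(\xi(s;x))\,\frac{\partial f}{\partial U}(\xi(s;x),0)\,ds.\tag{4}$$
A function on $[0,\infty)$ is *pinned with gap $\ell$* if there is one value that it takes in every closed interval of length $\ell$.

**Theorem 1.** *Let Assumption 1 hold and let $0<E^*\le\infty$.*

*(a) Suppose that for no undamped motion with $0<H(x)<E^*$ is $Y(\cdot;x)$ pinned with gap $h(H(x))$. Then (1) is stabilizable on $\{H<E^*\}$ under the order-preserving perturbations satisfying (2).*

*(b) Suppose that $Y(\cdot;x)$ is unbounded for every undamped motion with $0<H(x)<E^*$. Then, for every $h$, (1) is stabilizable on $\{H<E^*\}$ under all perturbations satisfying (2), order-preserving or not.*

For $h=0$, condition (a) is the Jurdjevic–Quinn condition. To see its role for $h>0$, suppose that $Y$ is pinned at the value $c$. A network that holds its output between instants at which $Y=c$ then cancels the first-order work $\int\dot Y\,U(\phi)\,dt$ on each such interval, whatever the controller sends.

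The controller is built from pulses. Let $0\le\bar h<\ell$ and $r=\ell-\bar h$. Take two windows $I_j=[t_j,t_j+\ell]$, $j=1,2$, with $t_1\ge\hat D$ and $t_2>t_1+\ell$. The associated pulse $u$ rises linearly from $0$ to $1$ on $[t_1-\hat D,\,t_1-\hat D+r]$, stays at $1$, and falls linearly to $0$ on $[t_2-\hat D,\,t_2-\hat D+r]$. It vanishes elsewhere.

**Lemma 1.** *Let Assumption 1 hold. Let $G\in C^1$ satisfy $\nabla G\,f(\cdot,0)\le0$, and define $Y=Y(\cdot;x)$ by (4) with $G$ in place of $H$. Fix $L\ge t_2+\ell$. If $U=\eta u$ and $0\le\delta\le\bar h$ on $[0,L]$, then*
$$G(X(L))-G(X(0))\le\eta\Lambda+|\eta|e,\qquad \Lambda=\int_0^L\dot Y(t)\,u(\phi(t))\,dt,\tag{5}$$
*where $e\to0$ as $(\eta,X(0))\to(0,x)$, uniformly in $\delta$. Moreover,*
$$|\Lambda-Y(t_2)+Y(t_1)|\le2\ell\sup|\dot Y|.\tag{6}$$
*If $\phi$ is nondecreasing, then $\Lambda=Y(s_2)-Y(s_1)$ for some $s_1\in I_1$ and $s_2\in I_2$.*

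**Proof.** Put $w=u\circ\phi$. Since $0\le w\le1$ whatever $\delta$ is, Gronwall's inequality shows that $X\to\xi(\cdot;x)$ on $[0,L]$, uniformly in $\delta$. Integrating
$$\dot G\le\nabla G(X)\big(f(X,\eta w)-f(X,0)\big)$$
and using the continuity of $\nabla G$ and $\partial f/\partial U$ gives (5).

We have $w=0$ outside $(t_1,t_2+\ell)$ and $w=1$ on $[t_1+\ell,t_2]$, which gives (6). If $\phi$ is nondecreasing, then $w$ goes monotonically from $0$ to $1$ on $I_1$ and from $1$ to $0$ on $I_2$. By the second mean value theorem, these windows contribute $Y(t_1+\ell)-Y(s_1)$ and $Y(s_2)-Y(t_2)$ to $\Lambda$. The interval between them contributes $Y(t_2)-Y(t_1+\ell)$. ∎

Let $S,S',S''$ be compact sets. A *plan* is a Lipschitz input on an interval $[0,L]$ that starts at zero and ends with an idle period longer than $\hat D+\max_{S''}h(H)$. Thus, while the state remains in $S''$, no nonzero input from a finished plan reaches the plant.

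We say that $S$ is *steered into $S'$ within $S''$* if, for every $M>0$, plans of amplitude at most $M$ can be executed in succession so that every solution starting in $S$ with an empty actuator stays in $\operatorname{int}S''$ and finishes in $S'$. Each plan is selected from the states measured so far, and the total time must be bounded uniformly in the initial state and the perturbation.

**Lemma 2.** *(i) Let $W$ be continuous, and let $S=\{W\le b\}$ and $S'=\{W\le a\}$ be compact, with $a<b$. Suppose that for every $M>0$ and every $x$ with $a\le W(x)\le b$ there are a plan of amplitude at most $M$, a neighborhood of $x$ and $c_x>0$ such that all solutions starting in that neighborhood stay in $\operatorname{int}S''$ and end with $W\le W(x)-c_x$. Then $S$ is steered into $S'$ within $S''$.*

*(ii) Let $S_j$, $j\in\mathbb Z$, be compact sets with $S_j\subset\operatorname{int}S_{j+1}$, $\bigcap S_j=\{0\}$ and $\bigcup S_j=\Omega$. If each $S_j$ is steered into $S_{j-1}$ within $S_{j+1}$, then the plant is stabilizable on $\Omega$.*

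**Proof.** (i) Shrink each neighborhood so that $W>W(x)-c_x/2$ on it, and take a finite subcover of $\{a\le W\le b\}$. While $W>a$, execute the plan of a neighborhood that contains the current state. Each plan lowers $W$ by a fixed positive amount, so the number of plans is bounded.

(ii) Put $\rho_j=\max_{S_j}|X|$. Let phase $j$ steer $S_j$ into $S_{j-1}$ with amplitude at most $\min\{M,\rho_j\}$. Start from the least $j$ with $X(0)\in S_j$ and run the phases $j,j-1,\dots$. If the state is zero at the start of a phase, apply zero input thereafter. Every plan lasts longer than $\hat D$, so plans do not accumulate.

From the start of phase $i$ until a first exit from $\operatorname{int}S_{i+1}$, the finished plans of that phase have no effect. The steering property therefore rules out a first such exit. Hence $|X|+|U|\le2\rho_{j+1}$ at all times, and $|X|+|U|\le2\rho_{i+1}$ after a time that depends only on $i$ and $j$. Each $S_j$ is a neighborhood of the origin, $\rho_i\to0$ as $i\to-\infty$, and each compact subset of $\Omega$ lies in some $S_j$. This gives uniform stability, boundedness and attractivity, and hence (3). ∎

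*Proof of Theorem 1:* Take $S_j=\{H\le E_j\}$, where $E_j$ increases strictly from $0$ to $E^*$ as $j$ runs through $\mathbb Z$. It suffices to verify the hypothesis of Lemma 2(i), with $W=H$, at each $x$ with $E_{j-1}\le H(x)\le E_j$. If the free motion from $x$ is not undamped, a sufficiently long plan with zero input works. Suppose that it is undamped.

In case (a), consider the sets $Y(I;x)$, where $I\subset[\hat D,\infty)$ ranges over the closed intervals of length $h(H(x))$. They are compact intervals. By the hypothesis at $\xi(\hat D;x)$, they have no common point. Pairwise intersecting compact intervals do have a common point, so two of them are disjoint. By continuity, we obtain two windows of a length $\ell>h(H(x))$ that have disjoint images, and are therefore disjoint. For their pulse, Lemma 1 shows that $\Lambda$ has a fixed sign and is bounded away from zero.

In case (b), take any $\ell>h(H(x))$ and $t_1=\hat D$. The free motion is bounded, so $\dot Y$ is bounded. Choose $t_2>t_1+\ell$ with $|Y(t_2)-Y(t_1)|>2\ell\sup|\dot Y|+1$. Then (6) gives the same conclusion about $\Lambda$.

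In both cases take $h(H(x))<\bar h<\ell$, and take $L$ large enough to provide the idle period. For small $|\eta|$ and $X(0)$ near $x$, the solution stays near $\xi(\cdot;x)$ whatever $\delta$ is. It therefore stays in $\operatorname{int}S_{j+1}$, and (2) gives $\delta\le\bar h$. Choose the sign of $\eta$ opposite to that of $\Lambda$. By (5), $H$ decreases by at least a fixed multiple of $|\eta|$. Fixing $\eta$ and shrinking the neighborhood completes the proof. ∎

## 3 Limits on the region of attraction for nonlinear oscillators

In this section all perturbations are order-preserving and satisfy (2). An initial state is *unrecoverable* if, for every $\hat D>0$ and every controller, some such perturbation prevents $X(t)$ from tending to zero.

We first consider $N$ modes with a common input,
$$\ddot q_i+V_i'(q_i)=U(\phi(t)),\qquad i=1,\dots,N.\tag{7}$$
Nonzero input gains can be absorbed by rescaling $q_i$. Let $H_i=\dot q_i^2/2+V_i(q_i)$ and $H=\sum H_i$.

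**Assumption 2.** Each $V_i\in C^2(\mathbb R)$ is even, $V_i(0)=0$, $V_i''(0)>0$, and $V_i''$ is strictly increasing on $[0,\infty)$.

The period of the free oscillation with amplitude $A$ and energy $E=V_i(A)$ is
$$T_i(E)=4A\int_0^1\frac{dz}{\sqrt{2\,(E-V_i(Az))}}.\tag{8}$$
The quantity $(E-V_i(Az))/A^2=\int_z^1A^{-1}V_i'(As)\,ds$ increases strictly with $A$. Hence $T_i$ is continuous and strictly decreasing, with $T_i(0)=2\pi/\sqrt{V_i''(0)}$.

**Theorem 2.** *Consider (7) under Assumption 2, with a constant bound $0<h<\frac12\min_iT_i(0)$.*

*(a) The plant is stabilizable on*
$$\Omega_h=\{X:\ T_i(H_i(X))>2h\ \text{ for all } i\}.$$

*(b) If $T_i(H_i(X(0)))<2h$ for some $i$, there is $M_0>0$ such that $X(0)$ is unrecoverable by controllers with $|U|\le M_0$.*

*(c) If $T_i(H_i(X(0)))\le h$ for some $i$, then $X(0)$ is unrecoverable.*

*(d) If $T_i(H_i(X(0)))<2h$ for a mode with $V_i(q)=kq^2/2+\gamma q^4/4$, $k,\gamma>0$, then $X(0)$ is unrecoverable. If the controller produces continuous inputs, the perturbation can be taken to be a $C^\infty$ function of time with $\dot\delta<1$.*

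For Duffing modes, (a) and (d) show that $\Omega_h$ is the largest region of attraction, up to its boundary. No nonresonance condition is needed, and the modes may even be identical.

The next result allows a general potential well and a state-dependent bound.

**Theorem 3.** *Consider $\ddot q+V'(q)=U(\phi(t))$, where $V\in C^2$, $V(0)=0$, $qV'(q)>0$ for $q\ne0$, and $V(q)\to\infty$ as $|q|\to\infty$. Let $H=\dot q^2/2+V(q)$ and let $T(E)$ be the free period at energy $E$.*

*(a) If $T(E)>2h(E)$ for $0<E<E^*$, the plant is stabilizable on $\{H<E^*\}$.*

*(b) If $T(E_0)<2h(E_0)$ for some $E_0>0$, there is $M_0>0$ such that every state with $H\ge E_0$ is unrecoverable by controllers with $|U|\le M_0$.*

Finally, we consider a coupled chain of masses $m_i>0$ that is fixed at one end and forced at its first mass:
$$m_1\ddot x_1=F_2(r_2)-F_1(r_1)+U(\phi(t)),\qquad m_i\ddot x_i=F_{i+1}(r_{i+1})-F_i(r_i),\quad 2\le i\le N.\tag{9}$$
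Here $r_i=x_i-x_{i-1}$, $x_0=0$, $F_{N+1}=0$, and $F_i(r)=k_ir+\gamma_i|r|^{d-2}r$ with $k_i,\gamma_i>0$ and $d>2$. For this plant, let $V_i(r)=\int_0^rF_i$ and $H=\sum\big(m_i\dot x_i^2/2+V_i(r_i)\big)$.

**Theorem 4.** *There are $c,C,h_0>0$, depending only on the chain, such that for every constant bound $0<h\le h_0$ the plant (9) is stabilizable on $\{H<c\,h^{-2d/(d-2)}\}$, and every state with $H\ge C\,h^{-2d/(d-2)}$ is unrecoverable.*

We begin with the lemma behind Theorem 2(a). Let $Q=\{a\in(0,\infty)^N:\ T_i(a_i)>2h\text{ for all }i\}$, and let $B(a)=\{X:\ H_i(X)\le a_i\text{ for all }i\}$.

**Lemma 3.** *Under the hypotheses of Theorem 2, if $a^-\le a^0<a^+$ belong to $Q$, then $B(a^0)$ is steered into $B(a^-)$ within $B(a^+)$.*

**Proof.** See Appendix A.

The impossibility results use *hold perturbations*. Given update times $t_0<t_1<\cdots$, with $t_0=0$ unless stated otherwise, set
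$$\delta=t-t_j,\qquad U(\phi(t))=v_j:=U(t_j-\hat D),\qquad t_j\le t<t_{j+1}.\tag{10}$$
This perturbation is order-preserving, and it satisfies a constant bound $h$ when $t_{j+1}-t_j\le h$. If $t_0=0$, then $v_0=0$. We choose $t_{j+1}$ from $X(t_j)$ and $v_j$, so the construction is well defined against every controller. The result is a function of time alone, which reproduces the same closed-loop solution.

The next lemmas supply the update times. In Lemmas 4–6 we drop the index of the mode.

**Lemma 4.** *Under the hypotheses of Theorem 3(b), there is $M_0>0$ such that, for every controller with $|U|\le M_0$ and every initial state with $H\ge E_0$, some perturbation keeps $H\ge E_0/2$ for all time.*

**Proof.** See Appendix B.

**Lemma 5.** *Let $V$ satisfy Assumption 2. For every constant $v$, a solution of $\ddot q+V'(q)=v$ that leaves $q=0$ with kinetic energy $E>0$ returns to $q=0$ within time $T(E)$.*

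**Proof.** See Appendix C.

**Lemma 6.** *Let $V(q)=kq^2/2+q^4/4$, $k>0$. There is a continuous function $J$ on $\mathbb R\times(0,\infty)$, with $J(q,K)\le K$ and $J(0,K)=K$, that has the following property. Every nonconstant solution of $\ddot q+V'(q)=v$, with $v$ constant, passes through a position $m$, with kinetic energy $K_m>0$, such that*

*(i) $J(q,\dot q^2/2)\le J(m,K_m)$ along the solution whenever $\dot q\ne0$;*

*(ii) $q=m$ at least once in every closed time interval of length $T(K_m)/2$.*

**Proof.** See Appendix D.

For the chain with a constant input $v$, put $\bar r_v=F_1^{-1}(v)$ and
$$\mathcal E(X,v)=H(X)-vx_1-\big(V_1(\bar r_v)-v\bar r_v\big).\tag{11}$$
This is the conserved energy measured from the shifted equilibrium.

**Lemma 7.** *Let $\alpha=(d-2)/(2d)$. There are $c_1,c_2>0$, depending only on the chain, such that:*

*(i) along no free motion of energy $E>0$ is $x_1$ pinned with gap $c_1\min\{1,E^{-\alpha}\}$;*

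*(ii) for every constant $v$ and every solution with $\mathcal E\ge1$, we have $x_1=\bar r_v$ at least once in every closed time interval of length $c_2\mathcal E^{-\alpha}$.*

**Proof.** See Appendix E.

*Proof of Theorem 2:* (a) Choose a strictly increasing sequence $a^j\in Q$, $j\in\mathbb Z$, whose boxes $B(a^j)$ shrink to the origin and exhaust $\Omega_h$. Apply Lemmas 3 and 2(ii).

For the other parts we follow only mode $i$. We drop its index and denote its initial energy by $E_0$.

(b) Apply Lemma 4 to this mode.

(c) Update at the successive zeros of $q$. The first occurs within $T(E_0)/2$. During a hold, $\dot q^2/2+V(q)-v_jq$ is conserved, so the kinetic energy equals $E_0$ at every zero. By Lemma 5, each hold lasts at most $T(E_0)\le h$. The updates cannot accumulate at a finite time: the values $v_j$ would then be bounded, and the return times would be bounded below. Hence $X$ does not tend to zero.

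(d) Rescaling $q$ and $U$, we may take $\gamma=1$. Choose $0<E_1<E_0$ with $T(E_1)<2h$, and put $\tau=h-T(E_1)/2>0$. Let $m_j$ and $K_j$ be given by Lemma 6 for the solution that starts at time $t_j$ with constant input $v_j$. Let $t_{j+1}$ be the first time, not earlier than $t_j+\tau$, at which $q=m_j$.

We claim that
$$J(m_j,K_j)>E_1\qquad\text{for all } j.\tag{12}$$
For $j=0$, the orbit is free and contains a point with $q=0$ and kinetic energy $E_0$, so Lemma 6(i) gives (12). Suppose that (12) holds for $j$. The next orbit passes through the position $m_j$ with kinetic energy $K_j$, whatever $v_{j+1}$ is. Lemma 6(i) then gives $J(m_{j+1},K_{j+1})\ge J(m_j,K_j)$, which proves the claim.

It follows that $K_j>E_1$. By Lemma 6(ii),
$$\tau\le t_{j+1}-t_j\le\tau+T(K_j)/2<h.$$
The perturbation is therefore admissible, and the kinetic energy exceeds $E_1$ at all the times $t_1,t_2,\dots$, which tend to infinity.

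Now suppose that $U$ is continuous. At time $t_j$, compute $m_j$, $K_j$ and $t_{j+1}$ as above from the actual state and the ideal hold. Continue $\phi$ to $[t_j,t_{j+1}]$ smoothly and with positive slope, so that it reaches $t_j-\hat D$ within a time $\epsilon_j$, then increases with slope less than one and by at most $\epsilon_j$, and is affine near $t_{j+1}$. On the first interval, start from $\phi(0)=-\hat D$.

For $\epsilon_j<\hat D$, this uses only values of $U$ issued before $t_j$. Since all gaps lie in $[\tau,h)$, the bound $0\le\delta\le h$ holds for small $\epsilon_j$. As $\epsilon_j\to0$, the received input tends to $v_j$ in $L^1(t_j,t_{j+1})$. By continuous dependence, we can choose $\epsilon_j$ so that $J>E_1$ at the actual state at time $t_{j+1}$. Lemma 6(i) then gives (12) for $j+1$, and the induction continues. ∎

*Proof of Theorem 3:* Here $Y=q-q(0)$. Take a free motion of energy $E<E^*$, write $T=T(E)$ and $h=h(E)$, and measure time from a maximum of $q$. The function $q$ is even, $T$-periodic, and strictly decreasing on $[0,T/2]$. On a window of length $h$ centered at a maximum we have $q\ge q(h/2)$. On one centered at a minimum we have $q\le q(T/2-h/2)$. Since $T>2h$, these ranges are disjoint, so $Y$ is not pinned. Theorem 1(a) gives (a), and Lemma 4 gives (b). ∎

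*Proof of Theorem 4:* Take $h_0=\min\{c_1,2c_2\}$. Here $Y=x_1-x_1(0)$. A function pinned with one gap is pinned with every larger gap. Hence Lemma 7(i) and Theorem 1(a) give stabilizability on $\{H<(c_1/h)^{1/\alpha}\}$.

Now let $E_0=H(X(0))\ge(2c_2/h)^{1/\alpha}\ge1$. Let $t_{j+1}$ be the first time, not earlier than $t_j+h/2$, at which $x_1=\bar r_{v_j}$. Since $\bar r_v$ minimizes $V_1(r)-vr$, at such an update we have
$$\mathcal E(X,v_j)=H(X)-V_1(x_1)\le\mathcal E(X,v_{j+1}).$$
By induction $\mathcal E\ge E_0$ on every hold, and Lemma 7(ii) gives $t_{j+1}-t_j\le h$. At every update $H\ge\mathcal E(X,v_j)\ge E_0$, so the state is unrecoverable. ∎

A zero-order hold with unknown update intervals of length at most $h$ is a perturbation of the form (10), and such perturbations suffice for unrecoverability in Theorems 2 and 4. The same regions therefore apply when $h$ is the maximal transmission interval of the actuator link.

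## 4 Examples

### 4.1 Global control of a DC motor over a network

The field-controlled motor of [1], in error coordinates and with $a,b,c,k,\theta>0$, is
$$\dot X_1=\theta X_2X_3+\frac{\theta k}{b}X_3,\qquad \dot X_2=-bX_2-cX_3(X_1+\omega_0),\qquad \dot X_3=-aX_3+U(\phi(t)).$$
It is stabilized locally in [1] under the perturbation $\delta=0.5(X_2+k/b)^2+0.2\sin^2t$.

Along a free motion $\xi_3=X_3e^{-at}$, and $(\xi_1,\xi_2)$ solves an affine system that approaches $\dot\xi_1=0$, $\dot\xi_2=-b\xi_2$ exponentially fast. Thus $\xi_1$ converges and $\xi_2$ decays exponentially. The same holds for their derivatives with respect to $X$, locally uniformly. In the manner of forwarding [20], define the $C^1$ function
$$H(X)=\xi_1(\infty;X)^2+\int_0^\infty\big(\xi_2(t;X)^2+\xi_3(t;X)^2\big)\,dt.$$
It is positive definite, and $\nabla H f(X,0)=-X_2^2-X_3^2$.

To see that $H$ is radially unbounded, note that $H\ge X_3^2/(2a)$ and that $H$ is a quadratic polynomial in $(X_1,X_2)$ with coefficients continuous in $X_3$. Its quadratic part is positive definite, because a solution of the homogeneous system with $\xi_2\equiv0$ has constant $\xi_1$.

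The undamped motions are the equilibria $(X_1,0,0)$, where $\dot Y=2\theta kX_1/(ab)$. Hence $Y$ is unbounded when $X_1\ne0$. By Theorem 1(b), the motor is globally stabilizable for every nominal delay and every bound (2), with no condition on the rate. This includes the perturbation above.

### 4.2 A Duffing oscillator

The plant $\ddot q+q+q^3=U(\phi(t))$ is strongly forward complete, since $\dot H\le H+U(\phi)^2/2$. Without delay, it is globally exponentially stabilized by $U=q^3-\dot q$. It therefore satisfies the plant assumptions of [1], and any known constant delay can be compensated globally [3].

For $0<h<\pi$, Theorem 2 shows that the critical amplitude $A^*$ is the solution of
$$\frac{2}{\sqrt{1+A^2}}\,\mathbf K\!\left(\frac{A^2}{2(1+A^2)}\right)=h,\qquad \mathbf K(\mu)=\int_0^{\pi/2}\frac{d\psi}{\sqrt{1-\mu\sin^2\psi}}.$$
For $h=1$ this gives $A^*\approx3.51$. As $h\to0$, we have $hA^*\to2\mathbf K(1/2)\approx3.708$. Oscillations of smaller amplitude can be removed by an arbitrarily weak actuator across an arbitrarily long nominal delay. No controller can guarantee the removal of larger ones.

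## 5 Conclusions

For undamped hardening oscillators and order-preserving perturbations, the trade-off noticed in [1] is a property of the plant. For Duffing modes, recovery is possible while the delay uncertainty is below half of every free period, and impossible once it exceeds half of one of them.

The impossibility results use delays that may decrease arbitrarily fast, so they do not determine the region under a two-sided bound on the rate such as the one in [1]. The exact constant under unbounded inputs also remains open for springs other than Duffing's and for coupled chains. The controllers use an exact model, and we have not estimated their rate of convergence.

## Appendices

### A Proof of Lemma 3

Let $\nu_i=1/T_i$. The map $\nu(a)=(\nu_i(a_i))_i$ is a componentwise increasing homeomorphism of $Q$ onto a product of open intervals of positive numbers.

*Step 1.* We show that for each $a\in Q$ with $a<a^+$ there are $a',a''\in Q$ with $a''<a<a'$ such that $B(a')$ is steered into $B(a'')$ within $B(a^+)$.

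Choose $\sigma>0$ so small that $(1\pm2\sigma)\nu(a)$ lie in $\nu(\{b:0<b<a^+\})$. Choose $\nu^0$ with rationally independent components, so close to $\nu(a)$ that
$$(1-2\sigma)\nu(a)<(1-\sigma)\nu^0<\nu(a)<(1+\sigma)\nu^0<(1+2\sigma)\nu(a).$$
For $|s-1|\le\sigma$ put $a(s)=\nu^{-1}(s\nu^0)$. The continuous function
$$W(X)=\max_i\ \nu_i(H_i(X))/\nu_i^0$$
satisfies $\{W\le s\}=B(a(s))$.

Let $W(x)=s$ with $|s-1|\le\sigma$, and call mode $i$ active if $H_i(x)=a_i(s)$. The active modes have the rationally independent frequencies $s\nu_i^0$. By Kronecker's theorem, the forward orbit of their phases is dense in the torus.

Each active $q_i$ is positive for half of its period and negative for the other half. Fix $\ell>h$ smaller than all these half-periods. By density, there are windows $I_1$ and $I_2$ of length $\ell$, as in Lemma 1, such that all active $q_i$ are positive on $I_1$ and negative on $I_2$.

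Apply Lemma 1 with $\bar h=h$ and $G=H_i$, for which $Y=q_i-q_i(0)$. For small $\eta>0$, the same pulse lowers every active energy by at least a fixed multiple of $\eta$, for all perturbations. The inactive energies stay a fixed distance below $a_i(s)$, and the solution stays a fixed distance inside $B(a^+)$. For fixed $\eta$, these properties persist for initial states near $x$. Lemma 2(i) now proves the claim with $a'=a(1+\sigma)$ and $a''=a(1-\sigma)$.

*Step 2.* Let $\mathcal A$ be the set of $a$ with $a^-\le a\le a^0$ such that $B(a^0)$ is steered into $B(a)$ within $B(a^+)$. It contains $a^0$, for which no plan is needed. Let $a^*$ minimize $\sum a_i$ over the closure of $\mathcal A$, and apply Step 1 at $a^*$.

Some element of $\mathcal A$ is smaller than $a'$, so by concatenation $B(a^0)$ is steered into $B(a'')$. The componentwise maximum of $a''$ and $a^-$ therefore belongs to $\mathcal A$. If $a^*\ne a^-$, its sum is smaller than that of $a^*$, a contradiction. Hence $a^*=a^-$, this maximum equals $a^-$, and $a^-\in\mathcal A$. ∎

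### B Proof of Lemma 4

Write $T=T(E_0)$, and let $c$ be the position on the free orbit of energy $E_0$ a quarter period after a maximum of $q$. By time reversibility, this orbit crosses $q=c$ transversally at intervals of exactly $T/2$. Choose $\tau>0$ with $T/2+2\tau<h(E_0)$.

Every free solution of energy $E_0$ takes values on both sides of $c$ during $[\tau,T/2+2\tau]$. By compactness and continuous dependence, there is $\eta\in(0,E_0/2)$ such that the same is true for every constant input $|v|\le\eta$ and every initial state with $|H-E_0|\le\eta$. We may also require $h(E_0-\eta)\ge T/2+2\tau$. Put
$$R=\max_{H\le E_0+\eta}|q-c|,\qquad M_0=\min\{\eta,\ \eta/(3R)\}.$$

Take $\delta=0$ until the first time $t_0$ at which $H=E_0$. If there is no such time, the proof is complete. Otherwise use (10) from $t_0$ on, where $t_{j+1}$ is the first time, not earlier than $t_j+\tau$, at which $q=c$.

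The quantity $H-v_j(q-c)$ is constant during each hold and does not jump at $t_1,t_2,\dots$. Therefore $|H-E_0|\le2M_0R<\eta$ for as long as $H\le E_0+\eta$, and hence for all $t\ge t_0$. By induction, every hold lasts at most $T/2+2\tau\le h(E_0-\eta)$, so (2) is satisfied. ∎

### C Proof of Lemma 5

By symmetry, assume that the solution leaves $q=0$ to the right. Let $V(A)=E$ with $A>0$. The kinetic energy $K(q)=E+vq-V(q)$ is concave and has a unique positive zero $A'$. The return time is
$$\Theta=2\int_0^{A'}\frac{dq}{\sqrt{2K(q)}}.$$

If $v\le0$, then $A'\le A$ and $K(q)\ge E(1-q/A')$. Hence $\Theta\le4A/\sqrt{2E}\le T(E)$ by (8).

If $v>0$, then $A'>A$. For $0\le x\le1$ we have
$$K(A'x)=E(1-x)+xV(A')-V(A'x),$$
$$xV(A')-V(A'x)=A'^2\int_0^1\big(\min\{x,s\}-xs\big)V''(A's)\,ds.$$
The second identity also holds with $A$ in place of $A'$. Since $V''(A's)\ge V''(As)$, it follows that
$$K(A'x)\ge(A'/A)^2\big(xE-V(Ax)\big).$$
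The ratio $V(q)/q^2$ is nondecreasing for $q>0$, so $V(Az^2)\le z^2V(Az)$ for $0\le z\le1$. Thus
$$K(A'z^2)\ge(A'/A)^2z^2\big(E-V(Az)\big).$$
Substituting $q=A'z^2$ in $\Theta$ and comparing with (8) gives $\Theta\le T(E)$. ∎

### D Proof of Lemma 6

*Construction of $J$.* For $q\in\mathbb R$ and $K>0$, let $c=V''(q)=k+3q^2$, and let $\kappa=\kappa(q,K)$ be the unique real root of
$$8K\kappa^3+c\kappa=q.\tag{13}$$
This root is smooth in $(q,K)$, has the sign of $q$, and is bounded because $|\kappa|\le|q|/c$. With $z=K\kappa^2$, equation (13) reads $q=\kappa(c+8z)$.

The solutions of
$$\frac{dK}{dq}=4K\kappa(q,K)\tag{14}$$
are therefore positive, exist for all $q$, and attain their minimum at $q=0$. Let $J(q,K)$ be the value at $0$ of the solution through $(q,K)$. Then $J$ is continuous, $J(q,K)\le K$ and $J(0,K)=K$. Since solutions do not cross, $J$ is increasing in $K$.

*Convexity.* Along a solution of (14), differentiating (13) gives
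$$(c+24z)\frac{d\kappa}{dq}=1-6q\kappa-32K\kappa^4.$$
Using $Kq\kappa=z(c+8z)$, we obtain
$$\frac{d^2}{dq^2}(K+V)=c+16z+\frac{4K-24z(c+8z)-128z^2}{c+24z}=\frac{(c+8z)^2+4K}{c+24z}>0.\tag{15}$$

*Choice of $m$ and proof of (i).* On a nonconstant orbit with input $v$, the kinetic energy is $K_{\rm o}(q)=e+vq-V(q)$ for a constant $e$. It is strictly concave and is positive exactly between the turning points $q_-<q_+$. The function $K_{\rm o}'-4K_{\rm o}\,\kappa(q,K_{\rm o})$ has a positive limit at $q_-$ and a negative limit at $q_+$. Let $m$ be one of its zeros and let $K_m=K_{\rm o}(m)$. Then
$$v-V'(m)=4K_m\,\kappa(m,K_m).\tag{16}$$

Let $\tilde K$ solve (14) through $(m,K_m)$. By (16), the affine function $K_{\rm o}+V$ is tangent at $m$ to $\tilde K+V$, which is convex by (15). Hence $K_{\rm o}\le\tilde K$, and
$$J(q,K_{\rm o}(q))\le J(q,\tilde K(q))=J(m,K_m).$$

*Proof of (ii).* From now on $K=K_m$, and $c,\kappa,z$ are evaluated at $(m,K_m)$. Put $x=q-m$. By (16),
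$$\dot x^2=2K_{\rm o}(m+x)=2K+8K\kappa x-cx^2-2mx^3-\tfrac12x^4.$$
Define $b=c+12z$ and $g=\frac12-\kappa^2(c+10z)$. Comparing coefficients, and using $m=\kappa(c+8z)$ for the cubic term, gives
$$2K_{\rm o}(m+x)=2K(1+\kappa x)^4-bx^2(1+\kappa x)^2-gx^4.\tag{17}$$
Since $\kappa^2(c+8z)=m^2/(c+8z)<1/3$, we have $g>\frac12-\frac54\cdot\frac13>0$. If $\kappa\neq0$, then (17) is negative at $x=-1/\kappa$. Thus $1+\kappa x>0$ on the orbit.

The increasing change of variable $w=x/(1+\kappa x)$ gives
$$\dot w^2=2K-bw^2-gw^4.$$
This equation is even in $w$, so the excursions on the two sides of $q=m$ take the same time $\Theta$. Let $\Delta=\sqrt{b^2+8Kg}$. The turning value $w_0>0$ satisfies $gw_0^2=(\Delta-b)/2$, and the substitution $w=w_0\sin\psi$ gives
$$\Theta=2\sqrt2\int_0^{\pi/2}\frac{d\psi}{\sqrt{b\cos^2\psi+\Delta(1+\sin^2\psi)}}.\tag{18}$$
From the definitions of $b$ and $g$,
$$b\ge k,\qquad \Delta^2=(c+8z)^2+4K\ge k^2+4K.$$
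Both are equalities for the free orbit of energy $K$, for which $v=m=\kappa=0$ and $\Theta=T(K)/2$. The integral (18) decreases in $b$ and in $\Delta$. Hence $\Theta\le T(K)/2$, which proves (ii). ∎

### E Proof of Lemma 7

Let $P=\sum m_i\dot x_i$ and $\sigma=F_1(x_1)-v$, so that $\dot P=-\sigma$. We use the following observation, which holds for any strictly increasing force laws that vanish at zero.

(O) If $\dot x_1\equiv0$ and $\sigma\equiv0$ on an interval, the equations of motion give successively $r_2\equiv0$, $\dot x_2\equiv0$, $r_3\equiv0$, and so on. Thus all velocities and $r_2,\dots,r_N$ vanish there.

A motion of energy $E\ge1$ is normalized to energy one by measuring positions in units of $E^{1/d}$ and time in units of $E^{-\alpha}$. This keeps each $\gamma_i$, replaces $k_i$ by a number in $(0,k_i]$, and rescales $v$. A free motion of energy $E<1$ is normalized by measuring positions in units of $\sqrt E$. This keeps time and each $k_i$, and replaces $\gamma_i$ by a number in $(0,\gamma_i]$. Within either family, limits of the force laws are strictly increasing.

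(i) Suppose that no $c_1$ exists. Then there are normalized free motions for which $x_1$ is pinned with gaps tending to zero. Their states are uniformly bounded. A subsequence from one of the two families converges locally uniformly on $[0,\infty)$ to a bounded free motion of a limiting chain, with energy one and constant $x_1$. Since $\dot P=-F_1(x_1)$ and $P$ is bounded, $x_1=0$. By (O) the energy is zero, a contradiction.

(ii) Suppose that no $c_2$ exists. Then there are normalized solutions, with $\mathcal E=1$ and arbitrary constant inputs, for which $\sigma$ has no zero on intervals whose lengths tend to infinity. Their velocities and $r_2,\dots,r_N$ are uniformly bounded. Since $\dot P=-\sigma$ has constant sign, the integrals of $|\sigma|$ over these intervals are bounded. We can therefore select unit subintervals, shifted to $[0,1]$, on which $\int_0^1|\sigma|\,dt\to0$.

Put $y=x_1-\bar r_v$. For every $v$,
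$$|\sigma|=|F_1(\bar r_v+y)-F_1(\bar r_v)|\ge2^{2-d}\gamma_1|y|^{d-1}.$$
The functions $y$ are uniformly Lipschitz, so $y\to0$ uniformly.

The functions $m_1\dot x_1+\int_0^t\sigma$, and $\dot x_i$ and $r_i$ for $i\ge2$, are uniformly bounded and uniformly Lipschitz. Along a subsequence they converge uniformly and the parameters converge. The limits satisfy the equations of motion with $\sigma\equiv0$ and $\dot x_1\equiv0$. By (O), the kinetic energy and the energies of springs $2,\dots,N$ tend to zero uniformly.

By convexity, the remaining term of $\mathcal E$ satisfies
$$0\le V_1(x_1)-V_1(\bar r_v)-vy\le\sigma y,$$
so its integral also tends to zero. Thus $\int_0^1\mathcal E\,dt\to0$, which contradicts $\mathcal E=1$. ∎
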